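\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jmf}{J^{\mathrm{MF}}}
\newcommand{\Jopt}{J^{\mathrm{opt}}}

\begin{document}

\title[The mean-field limit under endogenous Poissonian noise]{Dissipative games with endogenous Poissonian common noise: the mean-field limit and its critical horizon}
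\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$-player stochastic differential games driven by a common marked point process whose intensity depends on the empirical distribution of the players. Strategies are open-loop and costs are averaged over time. We assume smooth bounded costs and intensity, a strongly convex control cost, and linear dynamics with sufficiently strong mean reversion. For every $n$ and every horizon $T$ the game has exactly one Nash equilibrium, and its cost is within $Cn^{-1/2}$ of the cost of the unique Mean-Field Equilibrium, uniformly in $T$. Approximate equilibria, in contrast, have a critical horizon. Let $\eps\to0$ with $\log(1/\eps)=o(\sqrt n)$. If $T\ll n^2\log(1/\eps)$, the costs of all $\eps$-Nash equilibria approach the mean-field cost. If $T\gg n^2\log(1/\eps)$, and the intensity detects the population statistics on which the costs depend, some $\eps$-Nash equilibria are asymptotically socially optimal. In an explicit discounted game with two sectors, a transition of the same kind occurs for exact equilibria, at discount rates of order $n^{-2}$.
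\end{abstract}

\maketitle

\section{Introduction}

\textit{Mean-Field Games} (MFGs) were proposed by Lasry \& Lions \cite{LL} and by Huang, Malham\'e \& Caines \cite{HMC} as a description of strategic interaction in large populations. They rest on the premise that a single player cannot move the environment, and may therefore take it as given. The \textit{convergence problem} asks for a justification of this premise, starting from the Nash equilibria of the game with $n$ players. It is well understood for the Brownian common noise of Carmona, Delarue \& Lacker \cite{CDL}. Compactness methods \cite{La,LLF}, the master equation \cite{CDLL} and the maximum principle (\cite{JT,BH}, following \cite{LT}) all lead to limit theorems. In those works the law of the common noise is fixed in advance.

Many common shocks are not of this kind, since the frequency of market crashes or network failures depends on what the population does. Common jumps were considered in \cite{BLL}, and master equations with an endogenous common noise in \cite{MB}. Hern\'andez-Hern\'andez \& Ricalde-Guerrero \cite{HR} introduced MFGs with a \textit{common Poissonian noise} whose intensity is a function of the distribution of the players. Relying on propagation of chaos for the uncontrolled system \cite{HR0}, they derived this game heuristically and characterized its equilibria by a maximum principle. They asked when the equilibrium costs of the $n$-player game converge to the cost of the MFG \cite[Section 3]{HR}.

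The question contains a difficulty that is absent for an exogenous noise: \textit{the common noise is now a public signal of the players' actions}. A player who deviates changes the intensity by an amount of order $1/n$. This changes the law of the shocks, and with it the behaviour of everybody who reacts to them, even if strategies are open-loop. We are thus led to ask: \textit{for how long may a player ignore their own influence on the common noise, and what can happen afterwards?}

We answer both questions for games with linear dynamics, additive shocks, smooth bounded costs and intensity, a strongly convex control cost and sufficiently strong mean reversion (Assumptions \ref{ass}). Costs are averaged over $[0,T]$, strategies are open-loop, and constants depend on neither $n$ nor $T$.

\begin{enumerate}
\item The $n$-player game has a unique Nash equilibrium, the MFG has a unique equilibrium, and their costs differ by at most $Cn^{-1/2}$ (Theorems \ref{thm:stab} and \ref{thm:conv}).
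\item The costs of every $\eps$-Nash equilibrium are within $Ce^{T/(2n^2)}\eps^{1/4}$ of those of the exact one. The exponential factor is not needed if the intensity is exogenous (Theorem \ref{thm:stab}).
\item Exponential growth in $T/n^2$ does occur. Suppose that the intensity detects the statistics on which the costs depend, as it does when players interact only through the shocks. For any fixed tolerance, large $n$ and $T\geq n^2$, the \textit{social optimum} is then attained within that tolerance by an $\eps$-Nash equilibrium with $\eps\le C(e^{-cT/n^2}+e^{-c\sqrt n})$, where the constants depend on the tolerance (Theorem \ref{thm:coop}).
\end{enumerate}

Consequently, when the detection condition holds and the Mean-Field Equilibrium is inefficient, the critical horizon is
\[
T\asymp n^2\log(1/\eps)
\]
throughout the range $1\ll\log(1/\eps)\ll\sqrt n$. The effect is not caused by the averaging of costs. In the example of Section \ref{sec:ex1}, at a horizon of order $n^2\log n$, there is a profile at which no player can save more than $n^{-100}$ in \textit{total} cost. Yet each player's total cost is below that of the unique equilibrium by an amount of order $T$. Finally, in an explicit discounted game with two sectors, \textit{exact} equilibria come arbitrarily close to the social optimum once the discount rate is a small multiple of $n^{-2}$ (Theorem \ref{thm:exact}).

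The closest earlier work is of two kinds. Cardaliaguet \& Rainer \cite{CR} proved a folk theorem for ergodic differential games in which each player watches the positions of all the others; see also \cite{Erg} on the convergence problem with ergodic costs. Here the horizon is finite and a deviation is visible only through one anonymous point process. In repeated games, the idea that noisy aggregate monitoring makes small players myopic goes back to Green \cite{Gr} and is quantified in \cite{PRU}. Sugaya \& Wolitzky \cite{SW1,SW2} relate the possibility of cooperation to the ratio between the informativeness of the signal and the discount rate. Their $\chi^2$ criterion suggests the scale $n^2$. Their games, however, have no persistent hidden states and no terminal date, and the logarithmic factor above is due to the terminal date.

Several devices in the proofs are borrowed from that literature. Cooperation in approximate equilibria of long finite games originates with Radner \cite{Ra}, promised continuation values with Abreu, Pearce \& Stacchetti \cite{APS}, and charging each player for the cost of the group with Groves \cite{Gro} (see \cite{AS} for a dynamic version). Our last example uses the tangential transfers of \cite{FLM,Sa}. The new ingredients are a maximum principle for the $n$-player game that accounts for the change in the law of the noise, and estimates for the resulting Hamiltonian system that are uniform in $n$ and $T$.

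Section \ref{sec:not} fixes the notation, and Section \ref{sec:game} describes the two games. The maximum principle is developed in Section \ref{sec:pmp} and applied to the convergence problem in Section \ref{sec:conv}. Section \ref{sec:coop} constructs the cooperative equilibria, and Section \ref{sec:ex} contains the two examples.

\section{Basic notation and preliminaries}\label{sec:not}

For a tuple $x=(x^1,\dots,x^n)$ indexed by the players, we put $|x|=\max_i|x^i|$. Adding a vector of $\RR^d$ to such a tuple means adding it to each entry. The marks lie in a standard Borel space $\mathbf R$ with a probability measure $Q$, and $Q[u]:=\int u(r)Q(\mathrm dr)$. The prefix $\delta$ denotes a difference between two objects being compared.

\subsubsection*{The reference space}
Let $(\Omega,\Ff,\PP^0)$ carry the following independent objects: identically distributed initial states $X_0^1,\dots,X_0^n$ in $\RR^d$; $d$-dimensional Brownian motions $W^1,\dots,W^n$; and a Poisson random measure $\eta$ on $\RR_+\times\mathbf R$ with intensity $\mathrm dt\,Q(\mathrm dr)$. They generate the augmented filtration $\FF$. We write $\EE_t$ for conditional expectation given $\Ff_t$.

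\subsubsection*{Change of intensity}
We use the following standard facts \cite[Ch.~VIII]{Br}, \cite[Ch.~III]{JS}. Let $\Lambda_t(r)$ be predictable, bounded and bounded away from zero, and define
\begin{equation}\label{eq:dens}
\frac{\mathrm d\PP^\Lambda}{\mathrm d\PP^0}=\exp\Big(\int_{[0,T]\times\mathbf R}\log\Lambda\dd\eta-\int_0^TQ[\Lambda_t-1]\dd t\Big).
\end{equation}
Under $\PP^\Lambda$, the law of $X_0$ is unchanged, $W$ is an $\FF$-Brownian motion, and $\eta$ has compensator $\Lambda_t(r)Q(\mathrm dr)\mathrm dt$ on $[0,T]$. When $\Lambda$ is given as a functional of $(X_0,W,\eta)$, these properties determine the law of this triple on $[0,T]$. Every square-integrable $\PP^\Lambda$-martingale is the sum of its initial value, an integral against $W$, and the integral of a predictable $U_t(r)$ against the compensated measure.

We call $U$ the \textit{jump kernel} of the martingale, and of any process that differs from it by a continuous one. The jump of such a process at an atom $(t,r)$ of $\eta$ is $U_t(r)$. Hence, if the process is bounded by a continuous deterministic function $b_t$, then
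\begin{equation}\label{eq:kernel}
|U_t(r)|\le 2b_t\qquad \mathrm d\PP^0\otimes\mathrm dt\otimes\mathrm dQ\text{-a.e.}
\end{equation}

\section{The finite game and the Mean-Field Game}\label{sec:game}

Let $A\subset\RR^d$ be non-empty, convex and compact. A \textit{strategy} is an $\FF$-predictable process with values in $A$, and a \textit{profile} is a tuple $\alpha=(\alpha^1,\dots,\alpha^n)$ of strategies. The states and the population statistic are
\begin{equation}\label{eq:X}
\mathrm dX^i_t=(\alpha^i_t-\kappa X^i_t)\dd t+\sigma\dd W^i_t+\int_{\mathbf R}\gamma(r)\,\eta(\mathrm dt,\mathrm dr),\qquad m_t=\frac1n\sum_{j=1}^n\varphi(X^j_t).
\end{equation}
Here $\varphi$ maps $\RR^d$ into a separable Hilbert space, so the interaction may involve infinitely many moments of the empirical measure. Let $\Mm$ be the closed convex hull of the range of $\varphi$.

The profile determines the intensity $\lambda^\alpha_t(r):=\lambda(r,m_{t-})$. We denote by $\PP^\alpha$ the corresponding measure \eqref{eq:dens} and by $\tilde\eta^\alpha:=\eta-\lambda^\alpha_tQ(\mathrm dr)\mathrm dt$ the compensated noise. The cost of player $i$ is
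\[
J^i(\alpha):=\frac1T\,\EE^\alpha\int_0^Tf^i_t(\alpha)\dd t,\qquad f^i_t(\alpha):=L(\alpha^i_t)+F(m_t,X^i_t).
\]

\begin{remark}
These are the dynamics of \cite{HR} with drift $a-\kappa x+Q[\gamma\lambda(\cdot,m)]$. A shock moves the states and hence the intensity, so the noise can be self-exciting. Strategies are functionals of $(X_0,W,\eta)$. When one player deviates, the others keep their functionals, and the deviation reaches their behaviour only through the law of $\eta$.
\end{remark}

\begin{definition}
A profile $\alpha$ is an \textit{$\eps$-Nash equilibrium} if $J^i(\beta)\ge J^i(\alpha)-\eps$ for every $i$ and every profile $\beta$ that differs from $\alpha$ only in its $i$-th entry. It is a \textit{Nash equilibrium} if $\eps=0$. The \textit{social optimum} is $\Jopt:=\inf_\alpha\frac1n\sum_iJ^i(\alpha)$.
\end{definition}

In the limiting game there is one representative player, whose strategies are predictable for the filtration of $(X^1_0,W^1,\eta)$.

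\begin{definition}
A \textit{Mean-Field Equilibrium} (MFE) consists of a strategy $\bar\alpha$, with state $\bar X$, and a c\`adl\`ag $\Mm$-valued process $\bar m$ adapted to $\eta$, with the following properties. Let $\bar\PP$ be the measure \eqref{eq:dens} for $\bar\lambda_t(r):=\lambda(r,\bar m_{t-})$. Then $\bar m_t=\bar\EE[\varphi(\bar X_t)\mid\eta]$, and $\bar\alpha$ minimizes
\begin{equation}\label{eq:MFcost}
\alpha\longmapsto\frac1T\,\bar\EE\int_0^T\big\{L(\alpha_t)+F(\bar m_t,X_t)\big\}\dd t .
\end{equation}
The minimal value is denoted by $\Jmf$.
\end{definition}

This is a strong equilibrium in the sense that the environment is a functional of the common noise. Since the density of $\bar\PP$ depends only on $\eta$, the conditional expectation defining $\bar m$ may be computed under $\PP^0$.

\begin{assumptions}\label{ass}
There is a constant $K\ge1$ such that:
\begin{itemize}
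\item[(A1)] \textit{Bounds.} $\sup_{a\in A}|a|$, $\sup_r|\gamma(r)|$, $\EE^0|X_0^1|$ and the Frobenius norm of $\sigma$ are at most $K$. The maps $\gamma$ and $\lambda$ are measurable.
\item[(A2)] \textit{Regularity.} $L$, $\varphi$, $F$ and $\lambda(r,\cdot)$ are of class $\mathrm C^2$. For $a\in A$, $m\in\Mm$ and all $x,r$, they are bounded by $K$ together with their first and second derivatives, and $\D^2L\ge\mathrm{Id}$, $\lambda\ge1/K$.
\item[(A3)] \textit{Dissipativity.} $\kappa\ge\kappa_0$, where $\kappa_0$ is sufficiently large in terms of $K$ only.
\end{itemize}
These hypotheses are in force until Section \ref{sec:ex2}. The next one is assumed only where it is mentioned.
\begin{itemize}
\item[(A4)] \textit{Detectability.} There is a measurable real function $\vartheta$ with $|\vartheta|\le K$ such that
\[
\D_mF(m,x)=Q[\vartheta(\cdot,m,x)\,\D_m\lambda(\cdot,m)],\qquad m\in\Mm,\ x\in\RR^d .
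\]
\end{itemize}
\end{assumptions}

Up to the value of $K$, condition (A4) holds if $F(m,x)=F_0(x)+Q[\vartheta(\cdot,x)\lambda(\cdot,m)]$ with $\vartheta$ bounded, that is, if players affect each other only through shocks that cause damage $\vartheta$. It also holds for every $F$ when $m$ is scalar and $|\D_m\lambda|$ is bounded away from zero.

The letters $C$ and $c$ denote positive constants that depend only on $K$. We enlarge $\kappa_0$ finitely many times below, to make expressions of the form $C/\kappa$ small. The noises in \eqref{eq:X} are additive, so for any two strategies $\delta X^i_t=\int_0^te^{-\kappa(t-s)}\delta\alpha^i_s\dd s$. In particular, on every path,
\begin{equation}\label{eq:young}
|\delta X^i_t|\le 2K/\kappa,\qquad\int_0^T|\delta X^i_t|^2\dd t\le\kappa^{-2}\int_0^T|\delta\alpha^i_t|^2\dd t .
\end{equation}

\section{Pontryagin's maximum principle for the finite game}\label{sec:pmp}

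\subsection{Hamiltonian system: definitions and a priori estimates}

Let $\hat a(p)$ be the minimizer of $L(a)+p\cdot a$ over $A$. The map $\hat a$ is $1$-Lipschitz and is characterized by
\begin{equation}\label{eq:VI}
(\D L(\hat a(p))+p)\cdot(a-\hat a(p))\ge0,\qquad a\in A .
\end{equation}
A player who changes the intensity must account for the effect of one more shock on all of their future costs. For this reason the Hamiltonian system contains the continuation cost $Y^i$ as well as the adjoint process $P^i$:
\begin{align}
\mathrm dY^i_t&=-f^i_t(\alpha)\dd t+\int_{\mathbf R}U^i_t(r)\,\tilde\eta^\alpha(\mathrm dt,\mathrm dr)+Z^i_t\dd W_t,\label{eq:Y}\\
\mathrm dP^i_t&=(\kappa P^i_t-G^i_t)\dd t+\int_{\mathbf R}V^i_t(r)\,\tilde\eta^\alpha(\mathrm dt,\mathrm dr)+\tilde Z^i_t\dd W_t,\label{eq:P}\\
\alpha^i_t&=\hat a(P^i_{t-}).\label{eq:alpha}
\end{align}
The driver depends on a weight $w_t\in[0,1]$:
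\begin{equation}\label{eq:G}
\begin{gathered}
G^i_t:=\D_xF(m_t,X^i_t)+\D\varphi(X^i_t)^*\Big(\frac1ne^i_t+w_t\bar e_t\Big),\\
e^i_t:=\D_mF(m_t,X^i_t)+Q[U^i_t\,\D_m\lambda(\cdot,m_t)],\qquad\bar e_t:=\frac1n\sum_je^j_t .
\end{gathered}
\end{equation}
Thus $e^i$ is the marginal cost of the statistic $m$ to player $i$. For $w=0$ each player accounts for their effect on their own cost. For $w=1$ they also account for their effect on the cost of the population. We denote by $(\mathrm H_w)$ the system formed by \eqref{eq:X} and \eqref{eq:Y}--\eqref{eq:G}.

\begin{proposition}\label{prop:H}
Let $w$ be deterministic and measurable. There are continuous functions $y,p$ on $[0,T]\times(\RR^d)^n$, which are $(1/K)$-Lipschitz in $x$ and equivariant under permutations of the players, with the following property. For every $t_0$ and every $\Ff_{t_0}$-measurable initial state, $(\mathrm H_w)$ has a solution on $[t_0,T]$ with $Y_T=0$, $P_T=0$ and
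\[
Y_t=y(t,X_t),\qquad P_t=p(t,X_t),\qquad |P|,\,|U|,\,|V|\le1,\qquad |Y_t|\le2K(T-t).
\]
The functions $y(t,\cdot)$ and $p(t,\cdot)$ depend only on $T-t$ and $w_{t+\cdot}$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:Y} has no damping term. To compensate, we use a weight that increases with time:
\[
\|\Theta\|_*:=\operatorname{ess\,sup}\;e^{\kappa(t-t_0)/2}|\Theta_t| ,
\]
where the supremum runs over $\omega$, $t\in[t_0,T]$ and the marks.

Fix an initial state $\xi$ and a bounded predictable triple $\Theta=(P,U,V)$. Put $\alpha^i=\hat a(P^i)$ and solve \eqref{eq:X}. Let $\Pi$ be the projection onto the closed unit ball, compute $G$ with each $U^j$ replaced by $\Pi U^j$, and set
\begin{align*}
Y'^i_t&=\EE^0_t\int_t^T\big\{f^i_s(\alpha)+Q[(\lambda^\alpha_s-1)\Pi U^i_s]\big\}\dd s,\\
P'^i_t&=\EE^0_t\int_t^Te^{-\kappa(s-t)}\big\{G^i_s+Q[(\lambda^\alpha_s-1)\Pi V^i_s]\big\}\dd s .
\end{align*}
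Let $U',V'$ be the jump kernels of $Y',P'$, and let $\Theta'=(P'_-,U',V')$.

The expressions in braces are bounded by $C$. They are $C$-Lipschitz in $(X_s,\Theta_s)$ for the supremum norm over players and marks. For two sets of data $(\xi,\Theta)$ we have $\|\delta X\|_*\le\|\delta\xi\|_\infty+\frac2\kappa\|\delta\Theta\|_*$. Since $\int_t^\infty e^{-\kappa(s-t)/2}\dd s=2/\kappa$, and by \eqref{eq:kernel},
\begin{equation}\label{eq:contr}
\|\delta Y'\|_*+\|\delta\Theta'\|_*\le\frac C\kappa\big(\|\delta\xi\|_\infty+\|\delta\Theta\|_*\big).
\end{equation}
Hence $\Theta\mapsto\Theta'$ has a unique fixed point. It satisfies $|P|\le C/\kappa\le\frac12$, and so $|V|\le1$. It remains to show that $|U|\le 1$, for which we use a decoupling field as in \cite{De}.

If $\xi=x$ is deterministic, the iterates started from $\Theta=0$ depend only on the increments of the noises after $t_0$. The value $(Y,P)_{t_0}$ is then deterministic, and we call it $(y,p)(t_0,x)$. By \eqref{eq:contr} its Lipschitz constant in $x$ is at most $C/\kappa\le1/K$. Pasting solutions gives $(Y,P)_{t_0}=(y,p)(t_0,\xi)$ when $\xi$ takes countably many values, and \eqref{eq:contr} extends this to all $\xi$.

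The restriction of a fixed point to $[t,T]$ is the fixed point for the initial state $X_t$. Therefore $(Y,P)_t=(y,p)(t,X_t)$ a.s. for each $t$. For the solution started at $(t,x)$, this gives
\[
|(y,p)(t,x)-(y,p)(t+h,x)|\le Ch+\EE^0|X_{t+h}-x| ,
\]
so $y$ and $p$ are continuous. The identity $Y_t=y(t,X_t)$ then holds for all $t$ simultaneously, and
\begin{equation}\label{eq:Uy}
U_t(r)=y(t,X_{t-}+\gamma(r))-y(t,X_{t-}).
\end{equation}
Thus $|U|\le1$, the projections are inactive, and the fixed point solves $(\mathrm H_w)$. The bound on $Y$ follows from \eqref{eq:Y}. The two invariance properties follow from uniqueness of the fixed point.
\end{proof}

The next lemma shows that what happens after a long period with $w=0$ has little effect on present incentives. It shifts the continuation costs by an almost constant amount.

\begin{lemma}\label{lem:turn}
Let $1\le\ell\le n$. Let $(y,p)$ and $(y',p')$ be the functions of Proposition \ref{prop:H} for data $(T,w)$ and $(T',w')$, where $T,T'\ge\ell$ and $w=w'=0$ on $[0,\ell]$. Then $z:=y-y'$ satisfies, for all $x$,
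\[
|p(0,x)-p'(0,x)|\le Ce^{-\sqrt\ell/4},\qquad|z(0,x)-z(0,0)|\le Ce^{-\sqrt\ell/4}(1+|x|).
\]
\end{lemma}

\begin{proof}
Put $h=\sqrt\ell$ and
\[
a(t)=\sup_{s\le t,\;x}|p-p'|(s,x),\qquad b(t)=\sup_{s\le t,\;|x-x'|\le K}|z(s,x)-z(s,x')| .
\]
Both functions are nondecreasing and bounded by $2$.

Let $t+h\le\ell$, and start both systems from $(t,x)$. On $[t,t+h]$ we have $|\delta\alpha|\le a(t+h)+|\delta X|$, and therefore $|\delta X|\le a(t+h)/(\kappa-1)$. By \eqref{eq:Uy}, $|\delta U|\le b(t+h)+2|\delta X|$. Write both systems under the measure $\PP^\alpha$ of the first one. This adds to the drifts of the second the terms $Q[U'\delta\lambda]$ and $Q[V'\delta\lambda]$, which are bounded by $C|\delta X|$. Subtracting and taking expectations gives
\begin{gather}
a(t)\le2e^{-\kappa h}+\frac C\kappa\Big(a(t+h)+\frac{b(t+h)}n\Big),\label{eq:t1}\\
|z(t,x)-\EE^\alpha z(t+h,X_{t+h})|\le Ch\,a(t+h).\label{eq:t2}
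\end{gather}

Under $\PP^\alpha$, the process $X$ has drift $\hat a(p^i(s,X_s))-\kappa X^i_s$ and jumps by $\gamma(r)$ at rate $\lambda(r,m_{s-})Q(\mathrm dr)$. Realize two copies, started at $x$ and $x'$, with the same Brownian motions and by thinning the same Poisson measure. Between jumps, their distance $\Xi$ decays at rate at least $\kappa-1$. A jump of only one copy occurs at rate at most $K^2\Xi$ and increases $\Xi$ by at most $K$. Hence
\[
\EE\,\Xi_{t+h}\le e^{-(\kappa-1-K^3)h}|x-x'|\le e^{-h}|x-x'|.
\]
As $z(t+h,\cdot)$ is $2$-Lipschitz, \eqref{eq:t2} yields
\begin{equation}\label{eq:t3}
|z(t,x)-z(t,x')|\le Ch\,a(t+h)+2e^{-h}|x-x'| .
\end{equation}

In particular, $b(t)\le Ch\,a(t+h)+Ce^{-h}$. Insert this bound, at time $t+h$, in \eqref{eq:t1}. Since $h\le n$, we obtain
\[
a(t)\le Ce^{-h}+e^{-1}a(t+2h)\qquad\text{whenever }t+2h\le\ell .
\]
Iterating $\lfloor(h-1)/2\rfloor$ times from $t=h$ gives $a(h)\le Ce^{-h/2}$. This proves the first claim, and the second follows from \eqref{eq:t3} with $t=0$.
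\end{proof}

\subsection{Necessary conditions for approximate equilibrium}

A deviation that lasts much longer than $n^2$ can make the law of the shocks almost singular with respect to the original one. We therefore use variations damped by the factor
\[
\chi_t:=e^{-(T-t)/n^2}.
\]

\begin{proposition}\label{prop:nec}
Let $\alpha$ be an $\eps$-Nash equilibrium, with $0\le\eps\le1$. Let $U^i$ be the jump kernel of $Y^i_t:=\EE^\alpha_t\int_t^Tf^i_s(\alpha)\dd s$. Define $G^i$ by \eqref{eq:G} with $w=0$, and put $P^i_t:=\EE^\alpha_t\int_t^Te^{-\kappa(s-t)}G^i_s\dd s$. Then, for every $i$ and every strategy $\beta^i$,
\[
\frac1T\,\EE^\alpha\int_0^T\chi_t\,(\D L(\alpha^i_t)+P^i_t)\cdot(\beta^i_t-\alpha^i_t)\dd t\ge-C\sqrt\eps .
\]
If $\lambda$ does not depend on $m$, the same holds with $\chi\equiv1$.
\end{proposition}

\begin{proof}
Put $\zeta=\chi(\beta^i-\alpha^i)$ and $\xi_t=\int_0^te^{-\kappa(t-s)}\zeta_s\dd s$, so that $|\xi_t|\le C\chi_t$. For $u\in[0,1]$, let player $i$ use the strategy $\alpha^i+u\zeta$, whose state is $X^i+u\xi$. Denote by $\lambda^u$, $\tilde\eta^u$, $\PP^u$ and $\mathcal Z^u$ the resulting intensity, compensated noise, measure and density \eqref{eq:dens}. Then $|\partial_u\lambda^u_t|+|\partial^2_u\lambda^u_t|\le C\chi_t/n$.

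Differentiating \eqref{eq:dens} on each path gives $\partial_u\mathcal Z^u=\mathcal Z^uI_1$ and $\partial_u^2\mathcal Z^u=\mathcal Z^u(I_1^2+I_2)$, where
\[
I_1=\int\frac{\partial_u\lambda^u}{\lambda^u}\dd\tilde\eta^u,\qquad I_2=\int\frac{\partial^2_u\lambda^u}{\lambda^u}\dd\tilde\eta^u-\int\Big(\frac{\partial_u\lambda^u}{\lambda^u}\Big)^2\dd\eta .
\]
Since $n^{-2}\int_0^T\chi_t^2\dd t\le1$, we have $\EE^u[I_1^2+|I_2|]\le C$.

The cost of player $i$ is $j(u)=\EE^0[\mathcal Z^u\mathcal C^u]$, where the realized average cost $\mathcal C^u$ and its first two derivatives in $u$ are bounded by $C$. We may differentiate under the expectation, because the number of shocks has all exponential moments. It follows that $|j''|\le C$, and so
\[
-\eps\le j(u)-j(0)\le uj'(0)+Cu^2 .
\]
Taking $u=\sqrt\eps$, or letting $u\downarrow0$ if $\eps=0$, gives $j'(0)\ge-C\sqrt\eps$.

At $u=0$, the It\^o isometry shows that $\EE^\alpha[I_1\int_0^Tf^i_t\dd t]=\EE^\alpha\int_0^TQ[U^i_t\,\partial_u\lambda^u_t]\dd t$. Also $\partial_um_t=\frac1n\D\varphi(X^i_t)\xi_t$. Therefore
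\[
Tj'(0)=\EE^\alpha\int_0^T\big\{\D L(\alpha^i_t)\cdot\zeta_t+G^i_t\cdot\xi_t\big\}\dd t=\EE^\alpha\int_0^T(\D L(\alpha^i_t)+P^i_t)\cdot\zeta_t\dd t ,
\]
where the last step is Fubini's theorem. If $\lambda$ does not depend on $m$, then $I_1=I_2=0$ and no damping is needed.
\end{proof}

\subsection{Sufficient conditions for equilibrium}

We say that a profile $\alpha$ \textit{follows $(\mathrm H_w)$ on $[t_0,t_1]$} if \eqref{eq:Y}--\eqref{eq:G} hold there with $Y,P$ bounded and $|U|,|V|\le1$. No terminal condition is imposed, and $w$ may be any predictable $[0,1]$-valued process. Under (A4), put
\begin{equation}\label{eq:M}
\theta_t(r):=\frac1n\sum_j\big\{\vartheta(r,m_{t-},X^j_{t-})+U^j_t(r)\big\},\qquad M:=\int_{(t_0,t_1]\times\mathbf R}w_t\theta_t\dd\tilde\eta^\alpha .
\end{equation}
Then $|\theta|\le K+1$ and $Q[\theta_t\D_m\lambda(\cdot,m_t)]=\bar e_t$ for a.e. $t$. If $w=0$ we put $M=0$, and (A4) is not needed. Part (a) below says that, apart from boundary terms, a player who is charged $nM$ has no profitable deviation.

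\begin{proposition}\label{prop:suf}
Let $\alpha$ follow $(\mathrm H_w)$ on $[t_0,t_1]$, where either $w=0$ or (A4) holds. Let $\beta$ be a profile, and let $\delta$ denote the value for $\beta$ minus the value for $\alpha$. Put
\[
B^i:=\int_{t_0}^{t_1}f^i_t(\beta)\dd t+\Big[Y^i_t+P^i_t\cdot\delta X^i_t\Big]_{t=t_0}^{t=t_1},\qquad q^i_t:=\tfrac12|\delta\alpha^i_t|^2-C_0|\delta X^i_t|^2 .
\]
For a suitable $C_0=C_0(K)$, the following hold.
\begin{itemize}
\item[(a)] If $\beta$ differs from $\alpha$ only in its $i$-th entry, then $\EE^\beta[B^i+nM]\ge\EE^\beta\int_{t_0}^{t_1}q^i_t\dd t$. Both sides vanish if $\beta=\alpha$.
\item[(b)] For every $\beta$,
\[
\frac1n\sum_i\EE^\beta B^i\ge\EE^\beta\int_{t_0}^{t_1}\Big\{\frac1n\sum_iq^i_t-C\Big(1-w_t+\frac1n\Big)\Big\}\dd t .
\]
\item[(c)] $\int_0^Tq^i_t\dd t\ge0$ on every path.
\end{itemize}
\end{proposition}

\begin{proof}
We have $\tilde\eta^\alpha=\tilde\eta^\beta+\delta\lambda\,Q(\mathrm dr)\mathrm dt$. Apply It\^o's product rule under $\PP^\beta$, noting that the terms containing $\kappa$ cancel. The processes and their drifts are bounded, so the local martingale part has mean zero. We get $\EE^\beta B^i=\EE^\beta\int_{t_0}^{t_1}b^i_t\dd t$ with
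\[
b^i=\delta f^i+Q[U^i\delta\lambda]+Q[V^i\delta\lambda]\cdot\delta X^i+P^i\cdot\delta\alpha^i-G^i\cdot\delta X^i .
\]
By strong convexity and \eqref{eq:VI}, $L(\beta^i)-L(\alpha^i)+P^i\cdot\delta\alpha^i\ge\frac12|\delta\alpha^i|^2$. Put $d^j=\D\varphi(X^j)\delta X^j$. Then $|\delta m|\le\frac Kn\sum_j|\delta X^j|$ and $|\delta m-\frac1n\sum_jd^j|\le\frac Kn\sum_j|\delta X^j|^2$. Taylor's formula for $F$ and $\lambda$ now gives
\begin{equation}\label{eq:taylor}
b^i\ge\tfrac12|\delta\alpha^i|^2+\Big\langle e^i,\frac1n\sum_jd^j\Big\rangle-\Big\langle\frac1ne^i+w\bar e,d^i\Big\rangle-C|\delta X^i|^2-\frac Cn\sum_j|\delta X^j|^2 .
\end{equation}

In case (a), $d^j=0$ for $j\ne i$, so the two inner products add up to $-w\langle\bar e,d^i\rangle$. On the other hand, $\EE^\beta[nM]=\EE^\beta\int_{t_0}^{t_1} w\,nQ[\theta\,\delta\lambda]\dd t$, and
\[
\big|nQ[\theta\,\delta\lambda]-\langle\bar e,d^i\rangle\big|\le C|\delta X^i|^2 .
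\]
The linear terms cancel, which proves (a).

In case (b), the average over $i$ of the inner products in \eqref{eq:taylor} is $\frac1n\sum_i\langle(1-w)\bar e-\frac1ne^i,d^i\rangle$. This is at least $-C(1-w+1/n)$, because $e^i$ and $d^i$ are bounded by $C$. Finally, (c) follows from \eqref{eq:young} once $\kappa^2\ge2C_0$.
\end{proof}

\section{Convergence to the Mean-Field Game}\label{sec:conv}

Let $\hat\alpha$ be the profile given by Proposition \ref{prop:H} with $w=0$ and initial state $X_0$ at time $0$. The processes associated with it carry a hat. Uniqueness is understood up to $\mathrm d\PP^0\otimes\mathrm dt$-null sets.

\begin{theorem}\label{thm:stab}
Assume (A1)--(A3). For every $n$ and $T$, the profile $\hat\alpha$ is the unique Nash equilibrium. Every $\eps$-Nash equilibrium $\alpha$, with $0\le\eps\le1$, satisfies for all $i$
\[
|J^i(\alpha)-J^i(\hat\alpha)|^2+\frac1T\,\EE^\alpha\int_0^T|\alpha^i_t-\hat\alpha^i_t|^2\dd t\le Ce^{T/n^2}\sqrt\eps .
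\]
If $\lambda$ does not depend on $m$, the factor $e^{T/n^2}$ can be omitted.
\end{theorem}

\begin{proof}
Proposition \ref{prop:suf}(a) and (c), applied on $[0,T]$, show that $TJ^i(\beta)\ge\EE^0\hat Y^i_0=TJ^i(\hat\alpha)$ for every deviation $\beta$ of player $i$. Thus $\hat\alpha$ is a Nash equilibrium. Uniqueness follows from the estimate with $\eps=0$.

Let $(Y,U,G,P)$ be the processes of Proposition \ref{prop:nec} for $\alpha$, and let $\delta$ denote the value for $\alpha$ minus the value for $\hat\alpha$. We use the norm
\[
\|\xi\|^2:=\max_i\frac1T\,\EE^\alpha\int_0^T\chi_t|\xi^i_t|^2\dd t ,
\]
in which kernels are also integrated against $Q$. By Young's and Minkowski's inequalities,
\[
\|\delta X\|\le(\kappa-\tfrac12)^{-1}\|\delta\alpha\|,\qquad\|\delta m\|\le K\|\delta X\|.
\]

Under $\PP^\alpha$, the process $\delta Y^i$ has drift $-S^i$, where
\begin{equation}\label{eq:S}
S^i:=\delta f^i+Q[\hat U^i\delta\lambda],\qquad|S^i|\le C(|\delta\alpha^i|+|\delta X^i|+|\delta m|).
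\end{equation}
Only the bound on $\hat U$ is used here. Apply It\^o's formula to $\chi_t|\delta Y^i_t|^2$ and use $\delta Y^i_T=0$. This gives
\begin{align*}
\EE^\alpha\int_0^T\chi\,Q[|\delta U^i|^2\lambda^\alpha]\dd t&\le\EE^\alpha\int_0^T\chi\big\{2\,\delta Y^iS^i-n^{-2}|\delta Y^i|^2\big\}\dd t\\
&\le n^2\,\EE^\alpha\int_0^T\chi|S^i|^2\dd t .
\end{align*}
Hence $\|\delta U\|\le Cn\|\delta\alpha\|$. The factor $n$ is offset by the factor $1/n$ in \eqref{eq:G}. Indeed, using again $|\hat U|\le1$,
\[
|\delta G^i|\le C\Big(|\delta X^i|+|\delta m|+\frac1nQ[|\delta U^i|]\Big),
\]
and so $\|\delta G\|\le C\|\delta\alpha\|$. Moreover,
\[
\delta P^i_t=\EE^\alpha_t\int_t^Te^{-\kappa(s-t)}\big\{\delta G^i_s+Q[\hat V^i_s\delta\lambda_s]\big\}\dd s .
\]
Since $\chi$ is nondecreasing, Jensen's and Young's inequalities yield $\|\delta P\|\le\frac C\kappa\|\delta\alpha\|\le\frac12\|\delta\alpha\|$.

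Now apply Proposition \ref{prop:nec} with $\beta^i=\hat\alpha^i$. Combine it with the inequality $(\D L(\hat\alpha^i)+\hat P^i)\cdot\delta\alpha^i\ge0$ and with the strong convexity of $L$. We obtain
\[
\|\delta\alpha\|^2\le\|\delta P\|\,\|\delta\alpha\|+C\sqrt\eps,
\]
and therefore $\|\delta\alpha\|^2\le C\sqrt\eps$. As $\chi\ge e^{-T/n^2}$, this is the estimate for the strategies. The estimate for the costs follows from \eqref{eq:S} and the identity
\begin{equation}\label{eq:costid}
J^i(\alpha)-J^i(\hat\alpha)=\frac1T\,\EE^\alpha\int_0^TS^i_t\dd t ,
\end{equation}
which is valid for every profile $\alpha$. If $\lambda$ does not depend on $m$, then $U$ does not enter $G$, and the argument works with $\chi\equiv1$.
\end{proof}

\begin{theorem}\label{thm:conv}
Assume (A1)--(A3). For every $T$ there is a unique MFE $(\bar m,\bar\alpha)$. Let $\bar\alpha^i$ be the copy of $\bar\alpha$ built from $(X^i_0,W^i,\eta)$. Then, for all $n$, $T$ and $i$,
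\[
|J^i(\hat\alpha)-\Jmf|^2+\frac1T\,\bar\EE\int_0^T\big\{|\hat\alpha^i_t-\bar\alpha^i_t|^2+|\hat m_t-\bar m_t|^2\big\}\dd t\le\frac Cn .
\]
\end{theorem}

\begin{proof}
For a fixed $\bar m$, the functional \eqref{eq:MFcost} is strictly convex, by \eqref{eq:young} and because $\kappa^2>K$. Its derivative at $\bar\alpha$ in a direction $\zeta$ is $T^{-1}\bar\EE\int_0^T(\D L(\bar\alpha)+\bar P)\cdot\zeta\dd t$, where
\[
\bar P_t=\bar\EE_t\int_t^Te^{-\kappa(s-t)}\D_xF(\bar m_s,\bar X_s)\dd s .
\]
Thus $\bar\alpha$ is optimal if and only if $\bar\alpha=\hat a(\bar P_-)$. Since $|\bar P|\le K/\kappa$, the jump kernel of $\bar P$ is bounded by $1$.

Consequently, the MFEs correspond exactly to the fixed points of the map in the proof of Proposition \ref{prop:H}, modified as follows: there is one player, $(Y,U)$ is omitted, $G=\D_xF$, and $m_t=\EE^0[\varphi(X_t)\mid\eta]$. The last relation is $K$-Lipschitz for $\|\cdot\|_*$, so \eqref{eq:contr} still holds. This proves existence and uniqueness.

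Under $\bar\PP$, the copies $\bar X^i$ are independent given $\eta$. Hence $\bar\EE|\frac1n\sum_j\varphi(\bar X^j_t)-\bar m_t|^2\le K^2/n$. Let $\delta$ now denote a hatted quantity minus a barred one, and let $\|\xi\|^2=\max_iT^{-1}\bar\EE\int_0^T|\xi^i_t|^2\dd t$. Then
\[
\|\delta X\|\le\kappa^{-1}\|\delta\alpha\|,\qquad\|\delta m\|\le K\|\delta X\|+Kn^{-1/2},
\]
and
\[
\delta P^i_t=\bar\EE_t\int_t^Te^{-\kappa(s-t)}\big\{\hat G^i_s-\D_xF(\bar m_s,\bar X^i_s)+Q[\hat V^i_s\delta\lambda_s]\big\}\dd s .
\]
As $|\hat U|,|\hat V|\le1$, the expression in braces is bounded by $C(|\delta X^i|+|\delta m|+1/n)$. Therefore
\[
\|\delta\alpha\|\le\|\delta P\|\le\frac C\kappa\big(\|\delta\alpha\|+n^{-1/2}\big),
\]
so $\|\delta\alpha\|$, $\|\delta X\|$ and $\|\delta m\|$ are at most $Cn^{-1/2}$. Finally, \eqref{eq:Y} written under $\bar\PP$ gives
\[
TJ^i(\hat\alpha)=\bar\EE\int_0^T\big\{f^i_t(\hat\alpha)+Q[\hat U^i_t\delta\lambda_t]\big\}\dd t ,
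\]
which yields the estimate for the costs.
\end{proof}

\section{Cooperation and the critical horizon}\label{sec:coop}

By Proposition \ref{prop:suf}, the players would behave almost efficiently if they could be charged $nM$. The game has no payments, but the duration of cooperation can take their place: an excess of shocks brings its end closer. The difficulty is to make this exchange almost exact, although states persist and the game has a last date.

\begin{theorem}\label{thm:coop}
Assume (A1)--(A4). Let $0<\nu\le\frac12$, $n\ge3/\nu$ and $T\ge n^2$, and put
\[
\eps:=\frac C\nu\exp\Big(-\frac{c\,\nu^2T}{n^2}\Big)+C\exp\Big(-\frac{\sqrt{\nu n}}4\Big).
\]
There is an $\eps$-Nash equilibrium $\alpha$ with $J^i(\alpha)\le\Jopt+C\nu+\eps$ for all $i$.
\end{theorem}

\begin{proof}
Put $\ell=\nu n$, $\varrho=e^{-\sqrt\ell/4}$ and $k_*=\lfloor T/n\rfloor-2$. Divide $[0,T]$ into the \textit{blocks} $[kn,(k+1)n]$, $0\le k\le k_*$, and a final interval, whose length lies in $[n,2n)$.

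\smallskip
\noindent\textit{Step 1: block profiles.}
For $\pi\in\{0,1\}$, let $(y_\pi,p_\pi)$ be the functions of Proposition \ref{prop:H} for the horizon $2n$ and the weight $w=\pi\mathbf 1_{(\ell,n-1]}$. Let $(y_*,p_*)$ be those for $w=0$ and a horizon equal to the length of the final interval. By symmetry, the numbers
\[
\Gamma_\pi:=y^i_\pi(0,0)-y^i_\pi(n,0),\qquad\Gamma_*:=y^i_*(0,0),\qquad\Delta:=\Gamma_0-\Gamma_1
\]
do not depend on $i$, and $|\Delta|\le Cn$. We regard $\Delta$ as the gain from one block of cooperation.

Let $\pi_0=0$, and let $\pi_k\in\{0,1\}$ be $\Ff_{kn}$-measurable for $1\le k\le k_*$. The associated \textit{block profile} $\alpha$ is obtained by solving \eqref{eq:X} with
\[
\alpha^i_t=\hat a\big(p^i_{\pi_k}(t-kn,X_{t-})\big)\qquad\text{for }kn<t\le(k+1)n,
\]
and with the feedback given by $p_*$ on the final interval. It is then regarded as a functional of $(X_0,W,\eta)$, and $X$ always denotes its state. On each interval, $\alpha$ follows $(\mathrm H_w)$ for the corresponding shifted weight. Let $M_k$ be the variable \eqref{eq:M} for block $k$. It vanishes if $\pi_k=0$, and it is $\Ff_{(k+1)n-1}$-measurable.

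\smallskip
\noindent\textit{Step 2: summation over the blocks.}
The pairs of functions that meet at a junction are among $(y_\pi,p_\pi)(0,\cdot)$, $(y_\pi,p_\pi)(n,\cdot)$ and $(y_*,p_*)(0,\cdot)$. After a time shift, each is the initial value for a system with $w=0$ on $[0,\ell]$. By Lemma \ref{lem:turn}, any two of the functions $p$ differ by at most $C\varrho$. Any two of the functions $y(x)-y(0)$ differ by at most $C\varrho(1+|x|)$.

There are at most $T/n$ junctions, and $\EE^\beta|X_t|\le\sum_j\EE^\beta|X^j_t|\le Cn$ for every profile $\beta$. The boundary terms in Proposition \ref{prop:suf} therefore telescope, with an expected error of at most $C\varrho T$. Put
\[
\Sigma:=(k_*+1)\Gamma_0+\Gamma_*+\EE^0\big[y^i_0(0,X_0)-y^i_0(0,0)\big],
\]
which does not depend on $i$. Sum Proposition \ref{prop:suf}(a) over all intervals and use (c). For every deviation $\beta$ of player $i$, we obtain
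\begin{equation}\label{eq:sum}
TJ^i(\beta)\ge\Sigma-\EE^\beta\sum_{k=1}^{k_*}\pi_k(\Delta+nM_k)-C\varrho T .
\end{equation}
For $\beta=\alpha$ the reverse inequality also holds, with $+C\varrho T$ as the error.

Next, sum Proposition \ref{prop:suf}(b) for the block profile with $\pi_1=\dots=\pi_{k_*}=1$. For this profile,
\[
\int_0^T\Big(1-w_t+\frac1n\Big)\dd t\le(\ell+1)k_*+3n+\frac Tn\le C\nu T .
\]
Taking the infimum over all profiles $\beta$ gives
\begin{equation}\label{eq:opt}
T\Jopt\ge\Sigma-k_*\Delta-C(\nu+\varrho)T .
\end{equation}

\smallskip
\noindent\textit{Step 3: the promised gain.}
We now choose the $\pi_k$. Let $D=C_1n^2$, where $C_1=C_1(K)$ is fixed in Step 4. Let $\upsilon_k$ be the uniform variable obtained by applying the normal distribution function to the first coordinate of $W^1_{kn}-W^1_{kn-1}$. Start from $v_1:=k_*(\Delta-\nu n)^+$. For $1\le k\le k_*$, define recursively
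\begin{gather*}
v'_k:=\begin{cases}D\,\mathbf 1_{\{\upsilon_k\le v_k/D\}},&0<v_k<D,\\ v_k,&\text{otherwise},\end{cases}\\
\pi_k:=\mathbf 1_{\{v'_k>0\}},\qquad v_{k+1}:=v'_k-\pi_k(\Delta+nM_k).
\end{gather*}
Thus $v_k$ is the gain still owed to the players. When it becomes small, a fair lottery either cancels it or raises it to $D$.

Under every $\PP^\beta$, the variable $\upsilon_k$ is uniform and independent of $\Ff_{kn-1}$, while $v_k$ is $\Ff_{kn-1}$-measurable. Hence $\EE^\beta v'_k=\EE^\beta v_k$. With $v_*:=v_{k_*+1}$, inequality \eqref{eq:sum} and its reverse become
\begin{equation}\label{eq:two}
\begin{aligned}
TJ^i(\beta)&\ge\Sigma-v_1-\EE^\beta v_*^--C\varrho T,\\
TJ^i(\alpha)&\le\Sigma-v_1+\EE^\alpha v_*^++C\varrho T .
\end{aligned}
\end{equation}

\smallskip
\noindent\textit{Step 4: the negative part, under any deviation.}
If $\pi_k=1$, then $v'_k\ge D$. Once the sequence is nonpositive, it stays constant. Hence $v_*^-\le\sum_k(\Delta+nM_k-D)^+$.

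Let $N_k$ be the number of shocks in block $k$. Then $|M_k|\le(K+1)(N_k+Kn)$. For $C_1$ large enough, it follows that
\[
(\Delta+nM_k-D)^+\le(K+1)\,n\,(N_k-3Kn)^+ .
\]
The intensity is at most $K$, so $\EE^\beta e^{N_k}\le e^{2Kn}$. Since $x^+\le e^x$, we conclude that
\begin{equation}\label{eq:neg}
\EE^\beta v_*^-\le CTe^{-n}\le C\varrho T .
\end{equation}

\smallskip
\noindent\textit{Step 5: the positive part, without deviation.}
If $\Delta\le\nu n$, then $v_*=0$. Suppose that $\Delta>\nu n$. Let $u=c_1\nu/n^2$, with $c_1=c_1(K)$ small, and put $\Psi(v)=e^{uv}\mathbf 1_{\{v>0\}}$.

For $c_1\le1/C_1$, the function $ve^{-uv}$ is increasing on $[0,D]$. Hence $(v/D)e^{uD}\le e^{uv}$ on this interval, which gives $\EE^\alpha\Psi(v'_k)\le\EE^\alpha\Psi(v_k)$.

Under $\PP^\alpha$, the variable $M_k$ is the compensated integral of a kernel bounded by $K+1$ over an interval of length $n$. As $un\le1$, the exponential martingale of this integral gives
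\[
\EE^\alpha_{kn}\,e^{-unM_k}\le e^{Cu^2n^3}\le e^{u\nu n/2}
\]
for $c_1$ small. Since $\Psi(v_{k+1})=0$ when $v'_k\le0$, we obtain
\[
\EE^\alpha\Psi(v_{k+1})\le e^{-u(\Delta-\nu n/2)}\,\EE^\alpha\Psi(v_k).
\]
By the choice of $v_1$, iteration yields $\EE^\alpha\Psi(v_*)\le e^{-u\nu nk_*/2}$. Now $nk_*\ge T-3n\ge T/2$, $v^+\le\Psi(v)/u$ and $T\ge n^2$. Therefore
\begin{equation}\label{eq:pos}
\frac1T\,\EE^\alpha v_*^+\le\frac1{c_1\nu}\exp\Big(-\frac{c_1\nu^2T}{4n^2}\Big).
\end{equation}

\smallskip
By \eqref{eq:two}, \eqref{eq:neg} and \eqref{eq:pos}, $\alpha$ is an $\eps$-Nash equilibrium. Finally, $v_1\ge k_*\Delta-\nu T$, so the bound on $J^i(\alpha)$ follows from \eqref{eq:two}, \eqref{eq:pos} and \eqref{eq:opt}.
\end{proof}

In the next statement, $\Jmf$ and $\Jopt$ are computed for the horizon $T_n$.

\begin{corollary}\label{cor}
Assume (A1)--(A3), and let $\eps_n\in(0,1)$ tend to zero.
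\begin{itemize}
\item[(a)] If $T_n\le\frac14n^2\log(1/\eps_n)$, then every sequence $\alpha^{(n)}$ of $\eps_n$-Nash equilibria satisfies $\max_i|J^i(\alpha^{(n)})-\Jmf|\to0$.
\item[(b)] Assume also (A4) and $\log(1/\eps_n)=o(\sqrt n)$. If $T_n/(n^2\log(1/\eps_n))\to\infty$, then there are $\eps_n$-Nash equilibria $\alpha^{(n)}$ with $\max_iJ^i(\alpha^{(n)})-\Jopt\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), Theorems \ref{thm:stab} and \ref{thm:conv} bound the difference by $C(\eps_n^{1/8}+n^{-1/2})$. In case (b), for each fixed $\nu$ the number $\eps$ of Theorem \ref{thm:coop} is at most $\eps_n$ for all large $n$. Now let $\nu=\nu_n$ tend to zero slowly enough.
\end{proof}

\begin{remark}
The profile of Theorem \ref{thm:coop} uses all the Brownian motions, as open-loop strategies may. We make no claim about strategies restricted to a player's own noise and the shocks. We also leave open whether the condition $\log(1/\eps_n)=o(\sqrt n)$ can be removed, and whether (A3) can be replaced by a monotonicity condition.
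\end{remark}

\section{Examples and applications}\label{sec:ex}

The first example shows that the two conclusions of Corollary \ref{cor} can differ. The second lies outside the framework of Section \ref{sec:game}. It shows that, without a terminal date, the time scale $n^2$ can govern exact equilibria.

\subsection{Systemic risk with self-exciting shocks}\label{sec:ex1}

Take $d=1$, a single mark, $A=[-1,1]$, $X^i_0=0$, $\sigma=\gamma=1$, and
\[
L(a)=\tfrac12a^2,\qquad\varphi=\tanh,\qquad\lambda(m)=2+m,\qquad F(m,x)=\lambda(m).
\]
Here $X^i$ is the fragility of a bank. A crash costs each bank one unit and makes all banks more fragile, which raises the rate of further crashes. Conditions (A1), (A2) and (A4) hold for an absolute constant $K$. Fix $\kappa\ge\kappa_0(K)$. Since $\D_xF=0$, the MFE has $\bar\alpha=0$: no bank takes any precaution.

We claim that there is $g>0$ such that $\Jopt\le\Jmf-g$ for all $T\ge1$ and all large $n$. Realize the constant profiles $0$ and $-u$, where $0<u\le1$, with the same Brownian motions and by thinning the same Poisson measure. The intensity is increasing in the states, so every shock of the second system is also a shock of the first. Each state is therefore lower in the second system by at least $u(1-e^{-\kappa t})/\kappa$.

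The first moments of the states are bounded uniformly in $n$ and $t$, and $\tanh'>0$. Hence $J^i(-u)\le J^i(0)+u^2/2-c'u$ for some $c'=c'(\kappa)\in(0,1)$. Moreover, \eqref{eq:G} gives $|\hat\alpha|\le C/n$. By \eqref{eq:costid} and Theorem \ref{thm:conv}, $|J^i(0)-\Jmf|\le Cn^{-1/2}$. The claim follows with $u=c'$ and $g=c'^2/4$.

Now fix $q>0$ and apply Theorem \ref{thm:coop} with a small fixed $\nu$. There is a constant $C_q$ such that, for $T=C_qn^2\log n$ and all large $n$, some profile satisfies $J^i\le\Jmf-g/2$ for all $i$, and no player can lower their total cost $TJ^i$ by more than $n^{-q}$. The only exact equilibrium of the same game has cost $\Jmf+O(n^{-1/2})$.

\subsection{Exact equilibria in a discounted game with two sectors}\label{sec:ex2}

Let $n\ge4$ be even, and split the players into two sectors $I_1,I_2$ of equal size. Player $i$ chooses an effort $\alpha^i_t\in[0,1]$, which builds a protection level $X^i$. There are two common counting processes $N^1,N^2$, with intensities $\lambda^1,\lambda^2$:
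\[
\dot X^i=\alpha^i-X^i,\quad X^i_0=0,\qquad\lambda^k_t=1-\frac1n\sum_{i\in I_k}X^i_t\in[\tfrac12,1].
\]
Strategies are predictable functionals of $(N^1,N^2)$ alone. For a discount rate $\rho\in(0,1]$, player $i$ maximizes
\[
R^i(\alpha)=\rho\,\EE^\alpha\int_0^\infty e^{-\rho t}h^i_t(\alpha)\dd t,\qquad h^i(\alpha)=\frac1n\sum_j\alpha^j-\frac12(\alpha^i)^2 .
\]
This is the saving, relative to zero effort by everybody, when effort costs $\frac12(\alpha^i)^2$ and each shock costs each player $1+\rho$. A player who takes the law of the shocks as given makes no effort, so the mean-field reward is $0$. The socially optimal reward is $\frac12$.

\begin{theorem}\label{thm:exact}
In this game the following hold.
\begin{itemize}
\item[(a)] Every Nash equilibrium satisfies $|R^i|\le C(\rho n^2)^{-1/4}$ for all $i$, with an absolute constant $C$.
\item[(b)] For each $\nu\in(0,\frac18]$ there is $c_\nu>0$ such that, whenever $\rho n^2\le c_\nu$, some exact Nash equilibrium has $R^i=\frac12-\nu$ for all $i$.
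\end{itemize}
\end{theorem}

\begin{proof}
(a) Let player $i$ deviate to zero effort. The intensities change by at most $1/n$, so the relative entropy between the two laws on $\Ff_t$ is at most $Ct/n^2$. By Pinsker's inequality, evaluating the reward of the deviation under $\PP^\alpha$ causes an error of at most $C(\rho n^2)^{-1/2}$. The equilibrium property therefore gives
\[
\frac\rho2\,\EE^\alpha\int_0^\infty e^{-\rho t}(\alpha^i_t)^2\dd t\le\frac1n+C(\rho n^2)^{-1/2}.
\]
This holds for every $i$, and (a) follows from the Cauchy--Schwarz inequality.

(b) The promised rewards of the two sectors will move in a small disc. Write $k'=3-k$ and $r=\nu/10$, and let $\|\cdot\|$ be the Euclidean norm of $\RR^2$. Choose a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,2r]$ and $1$ on $[3r,\infty)$. For $z\in\RR^2$, put
\begin{gather*}
v^k(z)=\tfrac12-\nu+rz_k,\qquad p^k(z)=(1-\tfrac1n)\psi(z_{k'}),\qquad a^k=\tfrac1n+p^k,\\
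g^k=\tfrac12a^{k'}+\tfrac12a^k(1-a^k).
\end{gather*}
Then $g^k$ is the value of $h^i$ for $i\in I_k$ when the two sectors play $(a^1,a^2)$. We have $g^k\ge0$ everywhere, $g^k\ge\frac12$ if $z_k\ge3r$, and $g^k\le\frac14$ if $z_k\le0$. In all cases, $z_k(g^k-\frac12+\nu)\ge\nu|z_k|-\frac32r$. Consequently,
\begin{equation}\label{eq:in}
z\cdot(g-v)\ge\nu-4r=6r\qquad\text{for }\|z\|=1 .
\end{equation}

For $\|z\|\le2$ and $\theta\in[-2,2]^2$, define a vector $j_k(z,\theta)$ as follows. It is zero if $z_{k'}\le2r/3$. Otherwise its $k$-th coordinate is $-\rho n\theta^k\psi(3z_{k'})/r$, and its other coordinate is determined by
\[
\|z+j_k\|=\|z\|,\qquad(z+j_k)_{k'}>0 .
\]
This is possible when $\rho n$ is small. For $\lambda\in[\frac12,1]^2$, put
\[
b(z,\lambda,\theta)=\frac\rho r(v-g)-\lambda^1j_1-\lambda^2j_2 .
\]
The functions $j_k$ and $b$, and their Lipschitz constants, are bounded by $C_\nu\rho n$. For $c_\nu$ small, the contraction principle therefore gives a unique solution $\theta(z,\lambda)\in[-2,2]^2$, Lipschitz in $(z,\lambda)$, of
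\begin{equation}\label{eq:theta}
\theta^k=(1+\rho)p^k(z)-\D p^k(z)\cdot b-\sum_{l=1}^2\lambda^l\big\{p^k(z+j_l)-p^k(z)\big\},\qquad k=1,2 .
\end{equation}
We may also assume that $\|j_l\|\le r$. If $z_{k'}\le r$, all terms on the right of \eqref{eq:theta} then vanish, and $\theta^k=0$. Hence the $k$-th coordinate of $j_k$ always equals $-\rho n\theta^k/r$.

Define the profile $\alpha$ by $\alpha^i_t=a^k(z_{t-})$ for $i\in I_k$, where
\[
\mathrm dz_t=b\dd t+j_1\dd N^1_t+j_2\dd N^2_t,\qquad z_0=0 .
\]
This equation is solved path by path, together with the equations for the states and intensities generated by $\alpha$. Jumps preserve $\|z\|$, and $z\cdot j_l=-\frac12\|j_l\|^2$. On the unit circle, \eqref{eq:in} gives
\[
z\cdot b\le-6\rho+C_\nu\rho^2n^2<0 ,
\]
provided that $\rho n^2\le c_\nu$. Thus $z$ stays in the unit disc along every path of shocks.

Let $\beta$ be a deviation of a player $i\in I_k$. It changes $\lambda^k$ by $-\delta X^i/n$ and leaves $\lambda^{k'}$ unchanged. By the definition of $b$ and by \eqref{eq:theta}, the drifts of $v^k(z_t)$ and $p^k(z_t)$ under $\PP^\beta$ are, respectively,
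\[
\rho(v^k-g^k)+\rho\theta^k\delta X^i\qquad\text{and}\qquad(1+\rho)p^k-\theta^k-\frac Vn\,\delta X^i ,
\]
where $V=p^k(z+j_k)-p^k(z)\in[-1,1]$. Also, $h^i(\beta)-g^k=-p^k\delta\alpha^i-\frac12|\delta\alpha^i|^2$. Apply It\^o's formula to $e^{-\rho t}(v^k+\rho p^k\delta X^i)$, which tends to zero uniformly. All linear terms cancel, and we are left with
\[
R^i(\beta)=\frac12-\nu-\rho\,\EE^\beta\int_0^\infty e^{-\rho t}\Big\{\frac12|\delta\alpha^i_t|^2+\frac{V_t}n|\delta X^i_t|^2\Big\}\dd t .
\]
Since $|\delta X^i_t|^2\le\int_0^te^{-(t-s)}|\delta\alpha^i_s|^2\dd s$, we have $\int_0^\infty e^{-\rho t}|\delta X^i_t|^2\dd t\le\int_0^\infty e^{-\rho t}|\delta\alpha^i_t|^2\dd t$. Therefore $R^i(\beta)\le\frac12-\nu=R^i(\alpha)$.
\end{proof}

\end{document}
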